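# Merging Context-Aware Privacy Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A context-aware privacy mechanism is tuned to one adversary, but a published dataset is open to all of them. We ask whether protections can be combined. Given several mechanisms for the same source, how much distortion does it take to be at least as private as each of them against every loss function? For a binary private variable, we find the sharp answer. Mechanisms that may read the private variable can be merged at the sum of their distortions. Mechanisms that read only the public variable can be merged, under squared error, at $3/2$ times the sum, and $3/2$ cannot be lowered. These bounds hold for any number of mechanisms in any dimension. We deduce that, under a fourth moment condition, one mechanism with distortion $O(D^{2/3})$ is at least as private as all mechanisms with distortion $D$. The exponent is optimal for both kinds of mechanism. With three or more private values, no finite merging constant exists, and merging to within $\epsilon$ costs a factor $\Theta(\epsilon^{-2})$ in the worst case.

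**Keywords-** Generative Adversarial Privacy; Information Theoretic Privacy; Blackwell Order; Least Favorable Distributions; Privacy-Utility Tradeoff

## 1 Introduction

A data holder who sanitizes a dataset rarely knows how it will be attacked. One adversary may guess a private attribute of every individual. Another may refine its beliefs, and a third may act only on the few records about which it is nearly certain. The dataset is published once, and that release has to withstand them all.

**One adversary.** Huang *et al.* [1] formulate sanitization as a game called generative adversarial privacy (GAP). A privatizer perturbs a public variable $X$ within a distortion budget, and an adversary tries to infer a private variable $Y$ from the result. The privatizer is private-data dependent (PDD) if it may read $Y$, and private-data independent (PDI) if it reads only $X$. Each loss function defines a different game. In [1], privatizers are trained against the log-loss and evaluated against the $0$-$1$ loss, although in general these two games have no common solution (Section 2.2).

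**Several adversaries.** Suppose that a good mechanism has been found for each of several adversaries. There is no obvious way to use them together. Choosing one at random can expose a record to the adversaries that the other mechanisms were meant to stop. Applying them in sequence feeds each mechanism data for which it was not designed. We ask for a *merger*: a single mechanism that retains every privacy guarantee of every given mechanism, at a comparable distortion.

### 1.1 Our Contributions

We determine the smallest factor by which the sum of the given distortions must be multiplied in the worst case. Under squared error, the answers are as follows.

| Private variable | Type of merger | PDD | PDI |
|---|---|---|---|
| Binary | exact | $1$ | $3/2$ |
| $k\ge3$ values | exact | $\infty$ | $\infty$ |
| $k\ge3$ values, $k$ fixed | to within $\epsilon$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |

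Our main result is the constant $3/2$. The mechanism that achieves it comes from one convex program, followed by a geometrically distributed number of resampling steps.

We then use merging to protect a binary $Y$ against an adversary whose loss is entirely unknown. Matching all mechanisms of distortion $D$ at once costs $O(D^{2/3})$, with a dimension-free constant. This order cannot be improved. For PDI mechanisms, it is already necessary in the binary Gaussian mixture model of [1].

### 1.2 Related Work

GAP [1] and its extension to fair representations [2] solve one game for each loss. Wang, Basciftci, and Ishwar [3] compare PDD and PDI tradeoffs under a fixed privacy measure. Moatazedian *et al.* [4] consider adversaries with different side information and maximize the smallest of their losses. In differential privacy, the opposite problem has been studied: making one release *useful* to receivers with unknown losses [5, 6].

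Our comparison of mechanisms is that of Blackwell [7]. It defines a lattice for two states and fails to do so for more [8]. These facts concern information alone and do not bound the distortion of a common lower bound.

The closest earlier work is the theorem of Huber and Strassen [9]. It provides a pair of distributions that is least favorable for all binary testing problems at once, when the uncertainty sets come from 2-alternating capacities. Frank and Niles-Weed [10] similarly obtain an attack on binary classification that is optimal for a broad class of losses, under a hard bound on the perturbation. In both settings, the perturbation may depend on the label. Our PDD result (Theorem 1) is essentially the Huber–Strassen theorem applied to a random finite set of outputs. For Wasserstein balls, which correspond to average distortion constraints, least favorable distributions have been computed one loss at a time [11]. To our knowledge, no earlier result bounds the distortion of an exact PDI merger, or determines the cost of matching all mechanisms under a mean squared error constraint.

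We also borrow three standard tools: positivity of the two-block Gibbs sampler [12], the Markov type inequality for Hilbert space [13], and the $n^{-2}$ rate for approximating a concave function by $n$ tangents [14].

### 1.3 Outline

Section 2 defines mergers. Section 3 treats a binary private variable, Section 4 constructs universal mechanisms, and Section 5 treats larger alphabets. Section 6 concludes. The longer proofs are in Appendices A–E.

## 2 Merging Model

### 2.1 Formulation

The public variable $X$ takes values in a standard Borel space $\mathcal X$, and $Y$ takes finitely many values. As in the game-theoretic version of GAP, their joint law is known. A mechanism $g$ is a randomized map from $(X,Y)$ to an output $Z\in\mathcal X$. The PDD class contains all mechanisms, and the PDI class contains those that do not read $Y$.

The distortion of $g$ is $D(g)=\mathbb E[d(Z,X)]$ for a measurable $d\ge0$. By *squared error* we mean that $\mathcal X=\mathbb R^r$, $d(z,x)=\|z-x\|^2$, and $\mathbb E\|X\|^2<\infty$.

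For a loss $\ell\ge 0$, the best adversary incurs
$$L_\ell(g)=\inf_h\mathbb E[\ell(h(Z),Y)],$$
where $h$ ranges over randomized decision rules. We write $g\preceq g'$, and say that $g$ is *at least as private as* $g'$, if $L_\ell(g)\ge L_\ell(g')$ for every $\ell$. A *merger* of $g_1,\dots,g_m$ is a mechanism $g$ with $g\preceq g_i$ for all $i$.

In particular, if $g_i$ solves the GAP game for a loss $\ell_i$ and a budget $D_i$, then a merger meets all $m$ optimal privacy levels at once.

### 2.2 Privacy under Various Loss Functions

Let $Y\in\{0,1\}$. For any observation $Z$, put $\pi_Z=P(Y=1|Z)$ and
$$V_Z(\theta)=\mathbb E(\pi_Z-\theta)_+=\sup_{0\le h\le1}\mathbb E[(Y-\theta)h(Z)],\qquad\theta\in[0,1].\tag{1}$$
This is the best gain of an adversary who earns $Y-\theta$ for each record that it flags. We write $V_g$ when $Z$ is the output of $g$. Blackwell's theorem for two states [7] says that
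$$g\preceq g'\quad\Longleftrightarrow\quad V_g(\theta)\le V_{g'}(\theta)\ \text{ for all }\theta\in[0,1].\tag{2}$$

We use three consequences of (1) and (2). First, post-processing cannot increase $V$. Second, if $g\preceq g'$ and the posterior under $g'$ always lies in $[a,b]$, then so does the posterior under $g$. Third,
$$2\int_0^1V_Z(\theta)\,d\theta=\mathbb E\pi_Z^2=\mathbb EY-\operatorname{mmse}(Y|Z).\tag{3}$$

Different losses do call for different mechanisms. Let $X=Y$ be a uniform bit, with a squared error budget of $0.09$. The error of the maximum *a posteriori* (MAP) adversary satisfies
$$\mathbb E\min\{\pi_Z,1-\pi_Z\}\le2\,\mathbb E[\pi_Z(1-\pi_Z)]\le0.18.$$
Equality requires $\pi_Z\in\{0,\frac12,1\}$ with $P(\pi_Z=\frac12)=0.36$, and it is attained by an erasure mechanism. Every MAP-optimal mechanism therefore has $H(Y|Z)=0.36$ bits. Flipping $X$ with probability $0.1$ and releasing the posterior meets the same budget and gives $H(Y|Z)>0.46$ bits. Hence no mechanism is optimal for both the $0$-$1$ loss and the log-loss.

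## 3 Binary Private Variable

Throughout this section, $Y\in\{0,1\}$. Run $g_1,\dots,g_m$ on the same record with independent randomness, and call the outputs $Z_1,\dots,Z_m$. We tag each output with its origin, and call $J_i=(i,Z_i)$ a *label*. The map $z(i,x)=x$ removes the tag.

Both of our constructions start by giving each label a score. The score will turn out to be the adversary's posterior.

**Lemma 1.** *Let $W$ be a random element that determines $J_1,\dots,J_m$ and a random variable $U\in[0,1]$. There exist a measurable score $t$ from labels to $[0,1]$, and labels $J^+,J^-\in\{J_1,\dots,J_m\}$ drawn at random given $W$, such that*
$$A=(t(J^+)-U)_+\qquad\text{and}\qquad B=(U-t(J^-))_+$$
*satisfy*
$$U-B\le t(J_i)\le U+A\quad\text{almost surely, for all }i,\tag{4}$$
$$\mathbb E[A\,\varphi(J^+)]=\mathbb E[B\,\varphi(J^-)]\quad\text{for all bounded measurable }\varphi.\tag{5}$$

*Proof.* Let $\mu$ be the sum of the laws of the $J_i$. Let $t$ range over the $[0,1]$-valued elements of $L^2(\mu)$, and let $\alpha,\beta$ range over the $W$-measurable probability vectors of length $m$. Define
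$$F(t;\alpha,\beta)=\mathbb E\sum_{i=1}^m\Big[\alpha_i\,(t(J_i)-U)_+^2+\beta_i\,(U-t(J_i))_+^2\Big].$$
Both domains are closed, bounded, convex subsets of Hilbert spaces. The function $F$ is continuous and convex in $t$, and continuous and linear in $(\alpha,\beta)$. Under these conditions there is a saddle point, minimizing in $t$ and maximizing in $(\alpha,\beta)$ [15, Ch. VI, Prop. 2.1]. Draw $J^+$ according to $\alpha$ and $J^-$ according to $\beta$.

Maximality gives $A=\max_i(t(J_i)-U)_+$ and $B=\max_i(U-t(J_i))_+$, which implies (4). Clipping a score to $[0,1]$ never increases $F$, so $t$ minimizes $F(\cdot\,;\alpha,\beta)$ among all bounded scores. Differentiating in the direction $\varphi$ gives (5). ∎

In other words, $t$ solves a least squares problem in which each record pays for both its worst overestimate and its worst underestimate of $U$.

### 3.1 PDD Privacy Mechanisms

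**Theorem 1.** *For any distortion function, $g_1,\dots,g_m$ have a merger $g$ that always releases one of $Z_1,\dots,Z_m$. In particular, $D(g)\le\sum_iD(g_i)$.*

*Proof.* Apply Lemma 1 with $W=(X,Y,Z_1,\dots,Z_m)$ and $U=Y$. Let $J=J^+$ if $Y=0$ and $J=J^-$ if $Y=1$, and release $z(J)$. Equation (5) becomes $\mathbb E[(t(J)-Y)\varphi(J)]=0$, so $\pi_J=t(J)$. By (4), $t(J)\ge t(J_i)$ when $Y=0$, and $t(J)\le t(J_i)$ when $Y=1$. Hence
$$V_g(\theta)\le V_J(\theta)=\mathbb E[(Y-\theta)\mathbf 1\{t(J)>\theta\}]\le\mathbb E[(Y-\theta)\mathbf 1\{t(J_i)>\theta\}]\le V_{g_i}(\theta).\qquad∎$$

### 3.2 PDI Privacy Mechanisms

The mechanism above reads $Y$ even when none of the $g_i$ does. Without $Y$, a new difficulty appears. A record with an intermediate posterior may be needed twice: by one mechanism to mask a record with a high posterior, and by another to mask a record with a low one. Algorithm 1 splits such a record between the two roles, and makes up the shortfall by resampling.

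> **Algorithm 1** Merging PDI mechanisms
>
> *Setup:* Apply Lemma 1 with $W=(X,Z_1,\dots,Z_m)$ and $U=P(Y=1|X)$.
>
> *Input:* a record $X$.
>
> 1. Generate $S=(W,J^+,J^-)$.
> 2. If $A+B=0$, set $J=(0,X)$. Otherwise, set $J=J^+$ with probability $\rho=A/(A+B)$, and $J=J^-$ with probability $1-\rho$.
> 3. Starting from $J$, toss a fair coin until it shows tails. After each head, draw a fresh $S'$ from the law of $S$ given that $J$ equals the current label. Then draw a new label from the law of $J$ given $S=S'$.
> 4. Call the final label $J^*$. Release $\mathbb E[X|J^*]$ under squared error, or $z(J^*)$ if $d$ is a metric.

**Theorem 2.** *If $g_1,\dots,g_m$ are PDI, then Algorithm 1 defines a PDI merger $g$ of them. Under squared error,*
$$D(g)\le\frac32\sum_{i=1}^mD(g_i).$$
*If $d$ is a metric, such as the Hamming distortion, then $D(g)\le\frac98\sum_iD(g_i)$.*

*Proof sketch:* Let $K$ be the Markov operator of one resampling step, so that Step 3 applies $(2I-K)^{-1}$. The choice of $\rho$ turns (5) into the identity $\pi_J=((2I-K)t)(J)$. After Step 3, the posterior is therefore exactly $t(J^*)$, and privacy follows from (4). The same operator governs the squared error, which gives the factor $3/2$. The full proof is in Appendix A.

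**Theorem 3.** *Under squared error, the constants $1$ and $3/2$ are optimal, already for two mechanisms and a scalar $X$.*

*(a) For each $a\in(0,\frac12)$, there are a source and two mechanisms such that every merger has*
$$D(g)\ge(1-a)\big(D(g_1)+D(g_2)\big)>0.$$

*(b) For each even $n\ge4$, there are a source and two PDI mechanisms such that every PDI merger has*
$$D(g)\ge\frac32\Big(1-\frac2n\Big)\big(D(g_1)+D(g_2)\big)>0.$$

The proof is in Appendix B.

*Remark:* Theorem 1 also applies to PDI inputs. The factor $3/2$ is thus the exact worst-case price of merging them without reading $Y$.

### 3.3 Illustration of Results

Let $X$ be uniform on $\{1,2,3\}$, with $P(Y=1|X)=X/4$. Let $g_1$ replace $1$ and $2$ by $\frac32$, and let $g_2$ replace $2$ and $3$ by $\frac52$. Each has squared error $\frac16$. A merger must keep the posterior in $[\frac38,\frac58]$, which a random choice between $g_1$ and $g_2$ fails to do.

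The score $t(i,x)=x/4$ satisfies Lemma 1. Step 2 sends $1$ to $\frac32$, sends $3$ to $\frac52$, and sends $2$ to either value with equal probability. Step 3 then exchanges the two values with probability $\frac18$. The posteriors become exactly $\frac38$ and $\frac58$, and the distortion is $\frac5{12}$. This is optimal: a PDI merger has $\mathbb E[X|Z]\in[\frac32,\frac52]$, so its distortion is at least $\operatorname{Var}(X)-\frac14=\frac5{12}$.

The same source shows that Theorem 2 needs an assumption on $d$. On $\mathcal X=\{1,2,3\}$, let $d(z,x)=0$ if $z=x$ or $x=2$, and let $d(z,x)=1$ otherwise. The mechanisms $2\mapsto1$ and $2\mapsto3$ both have zero distortion. A PDI merger with zero distortion would have to send all of the mass at $2$ to $1$, and also all of it to $3$.

## 4 Universal Privacy Mechanisms

We now suppose that nothing is known about the adversary's loss. Let $\mathcal C$ be either the PDD class or the PDI class. We call $g\in\mathcal C$ *$D$-universal* if $g\preceq g'$ for every $g'\in\mathcal C$ with $D(g')\le D$. Such a mechanism meets the optimal privacy level of every GAP game with budget $D$.

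**Theorem 4.** *Let $Y$ be binary, let $\mathbb E\|X-\mathbb EX\|^4\le M^2$, and let $0<D\le M$. Under squared error, each of the two classes contains a $D$-universal mechanism with*
$$D(g)\le350\,M^{1/3}D^{2/3}.$$

*Proof sketch:* The best privacy available at budget $D$ is described by a concave curve. Merging $O(n)$ mechanisms that touch this curve costs $O(nD)$ and approximates it to within $O(n^{-2})$. Resampling an $O(n^{-2})$ fraction of the outputs removes the remaining error. Balancing the two costs gives $D^{2/3}$. Appendix C gives the full proof, including the treatment of the ends of the curve.

**Theorem 5.** *The exponent $2/3$ is optimal in both classes.*

*(a) Let $X|Y=1\sim\mathcal N(\mu,\sigma^2)$ and $X|Y=0\sim\mathcal N(-\mu,\sigma^2)$, where $\mu,\sigma>0$ and $0<P(Y=1)<1$. There is $c>0$ such that, for all sufficiently small $D$, every $D$-universal PDI mechanism has distortion at least $cD^{2/3}$.*

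*(b) For each $n\ge1$ and $D=1/(n^2(n+1))$, there is a source with $\|X-\mathbb EX\|\le1$ for which every $D$-universal PDD mechanism has distortion at least $D^{2/3}/21$.*

The proof is in Appendix D.

*Remark:* For small $D$, a fixed list of adversaries multiplies the required distortion by at most a constant. Protection against all adversaries can multiply it by a factor of order $D^{-1/3}$.

## 5 Larger Private Alphabets

Exact merging at a bounded factor is special to a binary $Y$. We call $g$ an *$\epsilon$-merger* of $g_1,\dots,g_m$ if $L_\ell(g)\ge L_\ell(g_i)-\epsilon$ for every $i$ and every loss with values in $[0,1]$.

**Theorem 6.** *Let $Y$ take $k\ge3$ values, and consider squared error.*

*(a) For $0<\epsilon\le\frac12$, any $g_1,\dots,g_m$ have an $\epsilon$-merger with $D(g)\le k\epsilon^{-2}\sum_iD(g_i)$. It is PDI if all the $g_i$ are.*

*(b) For $0<\epsilon\le\frac1{32}$, there are a source and two PDI mechanisms, each with distortion $(32\epsilon)^2$, such that every $\epsilon$-merger has distortion at least $\frac1{64}$. This holds even if the merger may read $Y$.*

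The proof is in Appendix E. An exact merger is an $\epsilon$-merger for every $\epsilon$, so part (b) rules out any finite constant for exact merging.

## 6 Concluding Remarks

For a binary private variable, a data holder can design a mechanism for each adversary separately and combine them afterwards. No privacy is lost. Under squared error, the cost is at most the sum of the distortions if the privatizer may read the private variable, and $3/2$ times that sum if it may not. Matching every adversary costs $\Theta(D^{2/3})$ in the worst case.

We do not know whether $9/8$ is optimal for metric distortions, and we have not determined the best dependence on $k$ in Theorem 6. Our constructions also assume that the source distribution is known. Since the score in Lemma 1 minimizes a convex expected loss, it is natural to ask how well it can be learned from data.

## Appendix A: Proof of Theorem 2

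Extend the score to the new labels by $t(0,x)=P(Y=1|X=x)$, and let $z(0,x)=x$. The algorithm uses only $X$ and fresh randomness, so it is PDI. We may assume that every $D(g_i)$ is finite.

**The resampling operator.** Inner products are taken with respect to the law of $J$. One resampling step has the operator
$$(K\varphi)(J)=\mathbb E\big[\,\mathbb E[\varphi(J)|S]\,\big|\,J\big].$$
We have $\langle\varphi,K\psi\rangle=\mathbb E\big[\mathbb E[\varphi(J)|S]\,\mathbb E[\psi(J)|S]\big]$, so $K$ is self-adjoint and $0\le K\le I$. For scalar or vector functions $v$, define
$$\mathcal E(v)=\langle v,(I-K)v\rangle=\mathbb E\big\|v(J)-\mathbb E[v(J)|S]\big\|^2.\tag{6}$$

Step 3 has the operator $R=\sum_{n\ge0}2^{-n-1}K^n=(2I-K)^{-1}$. Since $R$ is self-adjoint, the pair $(J,J^*)$ is exchangeable. Moreover, $(X,Y)\to J\to J^*$ is a Markov chain. Thus, for a square integrable function $\xi$ of $(X,Y)$,
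$$\mathbb E[\xi|J]=f(J)\quad\Longrightarrow\quad\mathbb E[\xi|J^*]=(Rf)(J^*).\tag{7}$$

**The final posterior.** Put $T=t(J)$. If $A+B=0$, then $T=U$. Otherwise, given $S$, the variable $T$ equals $U+A$ with probability $\rho$ and $U-B$ with probability $1-\rho$. In both cases, $\mathbb E[T|S]=U+A-B$.

The quantity $2T-\mathbb E[T|S]-U$ therefore equals $A+B$ when $J^+$ is chosen, and $-(A+B)$ when $J^-$ is chosen. By (5), for bounded $\varphi$,
$$\mathbb E\big[(2T-\mathbb E[T|S]-U)\varphi(J)\big]=\mathbb E[A\varphi(J^+)-B\varphi(J^-)]=0.$$
Hence $\mathbb E[Y|J]=\mathbb E[U|J]=((2I-K)t)(J)$. Now (7) gives $\pi_{J^*}=t(J^*)$, which has the same law as $T$.

**Privacy.** Fix $\theta$ and let $\Phi(s)=(s-\theta)_+$. When $A+B>0$, we have $(1-\rho)A=\rho B$, so convexity gives $\Phi(U)\le(1-\rho)\Phi(U+A)+\rho\Phi(U-B)$. Therefore
$$\mathbb E[\Phi(T)|S]\le\Phi(U+A)+\Phi(U-B)-\Phi(U).$$
This inequality also holds when $A+B=0$. Taking $\varphi=\mathbf 1\{t>\theta\}$ in (5) gives
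$$\mathbb E[A\,\mathbf 1\{U+A>\theta\}]=\mathbb E[B\,\mathbf 1\{U-B>\theta\}].$$
Combining the last two displays,
$$V_{J^*}(\theta)\le\mathbb E[(U-\theta)\chi],\qquad\chi=\mathbf 1\{U+A>\theta\}+\mathbf 1\{U-B>\theta\}-\mathbf 1\{U>\theta\}.$$
Fix $i\in\{1,\dots,m\}$ and apply (4).

- If $U>\theta$, then $\chi=\mathbf 1\{U-B>\theta\}\le\mathbf 1\{t(J_i)>\theta\}$.
- If $U\le\theta$, then $\chi=\mathbf 1\{U+A>\theta\}\ge\mathbf 1\{t(J_i)>\theta\}$.

Since $g_i$ is PDI, we obtain
$$V_g(\theta)\le V_{J^*}(\theta)\le\mathbb E[(U-\theta)\mathbf 1\{t(J_i)>\theta\}]=\mathbb E[(Y-\theta)\mathbf 1\{t(J_i)>\theta\}]\le V_{g_i}(\theta).$$
By (2), $g$ is a merger.

**Squared error.** Let $f(J)=\mathbb E[X|J]$ and $w=Rf$. By (7), the output is $w(J^*)$, so $D(g)=\mathbb E\|X\|^2-\langle w,w\rangle$. Consider
$$\Lambda(v)=\mathbb E\|X-v(J)\|^2+\mathcal E(v)=\mathbb E\|X\|^2-2\langle f,v\rangle+\langle v,(2I-K)v\rangle.$$
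This quadratic is minimized at $v=w$, where
$$\Lambda(w)=\mathbb E\|X\|^2-\langle w,(2I-K)w\rangle=D(g)-\mathcal E(w).$$
Since $X$ is a function of $S$, equation (6) gives $\mathcal E(w)\le\mathbb E\|X-w(J)\|^2$. Thus $\mathcal E(w)\le\frac12\Lambda(w)$, and
$$D(g)=\Lambda(w)+\mathcal E(w)\le\tfrac32\Lambda(w)\le\tfrac32\Lambda(z).$$

It remains to bound $\Lambda(z)$, which we do conditionally on $S$. The contribution is zero if $A+B=0$. Otherwise, put $a=z(J^+)-X$ and $b=z(J^-)-X$. The contribution is
$$\rho\|a\|^2+(1-\rho)\|b\|^2+\rho(1-\rho)\|a-b\|^2=\|a\|^2+\|b\|^2-\|(1-\rho)a+\rho b\|^2.$$
If $\rho\in\{0,1\}$, this equals $\|Z_i-X\|^2$ for one index $i$. If $0<\rho<1$, then $t(J^+)>U>t(J^-)$, so $J^+$ and $J^-$ come from different mechanisms. In every case, the contribution is at most $\sum_i\|Z_i-X\|^2$. Hence $\Lambda(z)\le\sum_iD(g_i)$.

**Metric distortion.** The resampling chain is stationary, and it takes one step on average. Two consecutive labels are distributed as two independent draws of $J$ given $S$. Put $a=d(z(J^+),X)$ and $b=d(z(J^-),X)$. By the triangle inequality,
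$$D(g)\le\mathbb E\big[\big(\rho a+(1-\rho)b+2\rho(1-\rho)(a+b)\big)\mathbf 1\{A+B>0\}\big].$$
Since $3\rho-2\rho^2\le\frac98$ on $[0,1]$, the coefficients of $a$ and $b$ are each at most $\frac98$. The same case distinction as above gives $D(g)\le\frac98\sum_iD(g_i)$. ∎

## Appendix B: Proof of Theorem 3

**(a)** Let $X=Y$ be a uniform bit. If $X=0$, let $g_1$ release $a$. If $X=1$, let it release $a$ with probability $a/(1-a)$, and $1$ otherwise. Its output equals its posterior, and $D(g_1)=a/2$. Let $g_2$ be its mirror image, with outputs $0$ and $1-a$. A merger has $\pi_Z\in[a,1-a]$, so
$$D(g)\ge\mathbb E[\pi_Z(1-\pi_Z)]\ge a(1-a)=(1-a)\big(D(g_1)+D(g_2)\big).$$

**(b)** Let $X$ be uniform on $\{1,\dots,n\}$, with $P(Y=1|X)=X/n$. Let $g_1$ replace each of the pairs $\{1,2\},\dots,\{n-1,n\}$ by its midpoint. Let $g_2$ do the same for $\{2,3\},\dots,\{n-2,n-1\}$, leaving $1$ and $n$ unchanged. Then $D(g_1)+D(g_2)\le\frac12$.

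Let $Z$ be the output of a PDI merger, and put $\bar X=\mathbb E[X|Z]=n\pi_Z$. Define $F(s)=\mathbb E(X-s)_+$ and $G(s)=\mathbb E(\bar X-s)_+$. Jensen's inequality gives $G\le F$.

For $1\le j<n$, put $s_j=j+\frac12$. One of the two mechanisms pools $\{j,j+1\}$, and none of its other pairs straddles $s_j$. By (2),
$$G(s_j)\le F(s_j)-\frac1{2n}.$$
On $[s_j,s_{j+1}]$, the function $G$ is convex. The function $F$ is linear there except for a slope increase of $1/n$ at the midpoint. Therefore
$$\int_{s_j}^{s_{j+1}}G\le\frac{F(s_j)+F(s_{j+1})}2-\frac1{2n},\qquad\int_{s_j}^{s_{j+1}}F=\frac{F(s_j)+F(s_{j+1})}2-\frac1{8n}.$$
Summing over the $n-2$ intervals,
$$D(g)\ge\mathbb EX^2-\mathbb E\bar X^2=2\int_0^\infty(F-G)\ge\frac{3(n-2)}{4n}.\qquad∎$$

## Appendix C: Proof of Theorem 4

We may assume $\mathbb EX=0$. For an observation $Z$, let $v_Z$ be the nonincreasing rearrangement of $\pi_Z$ on $(0,1)$, and put $H_Z(p)=\int_0^pv_Z$. This function is concave and 1-Lipschitz, and
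$$H_Z(p)=\min_{\theta\in[0,1]}\{V_Z(\theta)+\theta p\},\qquad V_Z(\theta)=\max_{p\in[0,1]}\{H_Z(p)-\theta p\}.\tag{8}$$
Thus $g\preceq g'$ if and only if $H_g\le H_{g'}$. Let $H_*$ be the pointwise infimum of $H_g$ over all $g\in\mathcal C$ with $D(g)\le D$. It is concave and continuous. We must find $g\in\mathcal C$ with $H_g\le H_*$.

**Step 1: Attainment.** *For each $p$, some $g_p\in\mathcal C$ has $D(g_p)\le D$ and $H_{g_p}(p)=H_*(p)$.*

Take a minimizing sequence with outputs $Z_n$. Their second moments are bounded, so along a subsequence $(X,Y,Z_n)$ converges in law to some $(X,Y,Z)$. The limit has distortion at most $D$.

The supremum in (1) may be restricted to continuous $h$, so $V_Z\le\liminf V_{Z_n}$. Pass to a further subsequence along which the minimizers $\theta_n$ in (8) converge. Since each $V_{Z_n}$ is 1-Lipschitz, we get $H_Z(p)\le H_*(p)$.

Finally, write $u(x)=P(Y=1|X=x)$. The PDI property says that $\mathbb E[(Y-u(X))\varphi(X,Z)]=0$ for all bounded continuous $\varphi$. It passes to the limit because $u$ can be approximated in $L^1(P_X)$ by bounded continuous functions.

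**Step 2: Partial resampling.** *Let $g\in\mathcal C$, let $I\subseteq[0,1]$ be a closed interval of positive length, and let $\delta\in[0,1]$. Write $\lambda_g$ for the chord of $H_g$ over $I$. Then some $g'\in\mathcal C$ satisfies*
$$H_{g'}\le(1-\delta)H_g+\delta\lambda_g\ \text{ on }I,\qquad D(g')\le D(g)+4\delta M\sqrt{|I|}.\tag{9}$$

Let $Z$ be the output of $g$. Ranking $\pi_Z$ and breaking ties at random gives a uniform variable $Q$ on $(0,1)$ with $P(Y=1|Z,Q)=v_Z(Q)$. If $Q\in I$, then with probability $\delta$ replace $(Z,Q)$ by an independent draw from its law given $Q\in I$.

The resulting pair $(Z',Q')$ has the same law as $(Z,Q)$. On $Q'\in I$, its posterior is $(1-\delta)v_Z(Q')+\delta\bar v$, where $\bar v$ is the mean of $v_Z$ over $I$. Elsewhere, its posterior is $v_Z(Q')$. This is still nonincreasing in $Q'$, so $H_{(Z',Q')}=(1-\delta)H_g+\delta\lambda_g$ on $I$.

Let $g'$ release $c(Z')$, where $c(Z)=\mathbb E[X|Z]$. Records that are not replaced contribute at most $D(g)$ to the distortion. By the Cauchy–Schwarz and Jensen inequalities, the others contribute at most
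$$2\delta\,\mathbb E\big[(\|X\|^2+\|c(Z)\|^2)\mathbf 1\{Q\in I\}\big]\le4\delta M\sqrt{|I|}.$$

**Step 3: One scale.** *Let $0<s\le\frac14$ and suppose that $\kappa=(M\sqrt s/D)^{1/3}\ge1$. Then some $g'\in\mathcal C$ has $H_{g'}\le H_*$ on $[s,2s]$ and $D(g')\le15\kappa D$.*

Let $I=[0,3s]$, let $\lambda$ be the chord of $H_*$ over $I$, and put $\Psi=H_*-\lambda$ and $\psi=\max_I\Psi$. The function $\Psi$ is concave and vanishes at both ends of $I$. Hence, on $[s,2s]$, we have $\Psi\ge\psi/3$, and the slopes of $\Psi$ lie in $[-\psi/s,\psi/s]$.

Let $n=\lceil2\kappa\rceil$, so that $2\le n\le3\kappa$. Cut $[s,2s]$ into $n$ equal parts. Also cut it where the slope of $\Psi$ crosses each of the $n-1$ levels that divide $[-\psi/s,\psi/s]$ equally. This gives at most $2n-1$ cells. Each has length at most $s/n$, and the slope varies by at most $2\psi/(sn)$ in its interior.

Using Theorem 1 or 2, merge $g_{3s}$ and the mechanisms $g_p$ at the midpoints $p$ of the cells. The merger $g\in\mathcal C$ has $D(g)\le3nD$, and its chord satisfies $\lambda_g\le\lambda$.

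For a midpoint $p$, we have $H_{g_p}\ge H_*$ with equality at $p$. A supporting line of $H_{g_p}$ at $p$ therefore also supports $H_*$ at $p$. On the cell of $p$, this line exceeds $H_*$ by at most
$$\frac{2\psi}{sn}\cdot\frac s{2n}=\frac\psi{n^2}\le\frac{3\Psi}{n^2}.$$
The line lies above $H_g$. With $\delta=3/n^2$, it follows that $H_g-\lambda\le(1+\delta)\Psi$ on $[s,2s]$. Applying (9) gives $H_{g'}-\lambda\le(1-\delta)(1+\delta)\Psi\le\Psi$ there, and
$$D(g')\le3nD+\frac{12\sqrt3\,\kappa^3D}{n^2}\le(9+3\sqrt3)\kappa D\le15\kappa D.$$

**Step 4: All scales.** Put $s_j=2^{-j}$, and let $j_0$ be the least $j\ge1$ with $M\sqrt{s_{j+1}}<D$. Step 3 applies to $s_2,\dots,s_{j_0}$ and covers $(s_{j_0},\frac12]$.

To cover $I=[0,s_{j_0}]$, apply (9) to $g_{s_{j_0}}$ with $\delta=1$. The new curve lies below the chord of $H_*$ on $I$, and hence below $H_*$. Its distortion is at most $D+4\sqrt2D\le7D$.

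Exchanging the two values of $Y$ replaces $H(p)$ by $H(1-p)+p-\mathbb EY$, so the same construction covers $[\frac12,1]$. Merge this finite collection of mechanisms. The result has $H_g\le H_*$ on $[0,1]$, and since $D\le M$,
$$D(g)\le\frac32\cdot2\Big(7D+15M^{1/3}D^{2/3}\sum_{j\ge2}2^{-j/6}\Big)\le350\,M^{1/3}D^{2/3}.\qquad∎$$

## Appendix D: Proof of Theorem 5

In both parts, let $g$ be $D$-universal, with output $Z$. The identity mechanism has zero distortion, so $V_g\le V_X$.

**(a)** The posterior $u(x)=P(Y=1|X=x)$ is an increasing logistic function, with some Lipschitz constant $\gamma$. On $[-2,2]$, both $u'$ and the density of $X$ lie between positive constants. The constants $c_1,c_2>0$ below depend only on the source.

For $s\in[-1,1]$ and $0<w\le1$, consider the PDI mechanism that replaces $X$ by $s$ on the event $E=\{|X-s|\le w\}$. Its distortion is at most $c_1w^3$. At $\theta=u(s)$, it lowers $V_X(\theta)$ by
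$$\min\big\{\mathbb E[(u(X)-\theta)_+\mathbf 1_E],\ \mathbb E[(\theta-u(X))_+\mathbf 1_E]\big\}\ge c_2w^2.$$
For $D\le c_1$, take $w=(D/c_1)^{1/3}$. Then $V_X-V_g\ge c_2w^2$ throughout $[u(-1),u(1)]$. Since $g$ is PDI, $\pi_Z=\mathbb E[u(X)|Z]$, and (3) gives
$$2c_2w^2\big(u(1)-u(-1)\big)\le\operatorname{mmse}(u(X)|Z)\le\mathbb E\big(u(X)-u(Z)\big)^2\le\gamma^2D(g).$$

**(b)** For $0\le j\le n$, let $x_j\in\mathbb R^n$ have its first $j$ coordinates equal to $n^{-1/2}$ and the others equal to zero. Then $\|x_i-x_j\|^2=|i-j|/n\le1$. Let $N$ be uniform on $\{0,\dots,n\}$, let $X=x_N$, and let $P(Y=1|X)=N/n$. Put $\eta=1/(2n(n+1))$.

For $0\le j<n$, consider the mechanism that moves probability mass $\eta$ from $\{X=x_{j+1},Y=1\}$ to $x_j$, and the same mass from $\{X=x_j,Y=0\}$ to $x_{j+1}$. Both events have probability at least $2\eta$, so this is possible. The distortion is $2\eta/n=D$. The posteriors at $x_j$ and $x_{j+1}$ both become $\theta_j=(2j+1)/(2n)$, which lowers $V_X(\theta_j)$ by $\eta$.

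On $[j/n,(j+1)/n]$, the function $V_X$ is linear. Thus $V_X-V_g$ is concave and nonnegative there, and it is at least $\eta$ at the midpoint. Summing over $j$ and using (3),
$$\operatorname{mmse}(Y|Z)-\operatorname{mmse}(Y|X)=2\int_0^1(V_X-V_g)\ge\eta.$$

Let $x_{\hat N}$ be a point nearest to $Z$ among $x_0,\dots,x_n$. Then $|\hat N-N|/n=\|x_{\hat N}-X\|^2\le4\|Z-X\|^2$. Estimating $Y$ by $\hat N/n$ gives
$$\operatorname{mmse}(Y|Z)\le\operatorname{mmse}(Y|X)+\frac2n\mathbb E|\hat N-N|\le\operatorname{mmse}(Y|X)+8D(g).$$
Hence
$$D(g)\ge\frac\eta8=\frac1{16}\Big(\frac n{n+1}\Big)^{1/3}D^{2/3}\ge\frac{D^{2/3}}{21}.\qquad∎$$

## Appendix E: Proof of Theorem 6

**(a)** Let $S=(X,Y,Z_1,\dots,Z_m)$, and choose $J$ uniformly from $J_1,\dots,J_m$. Define $K$ and $\mathcal E$ from $(S,J)$ as in Appendix A. Starting from $J$, take $N=\lceil mk/(8\epsilon^2)\rceil$ resampling steps to reach $J^*$, and release $z(J^*)$. These steps use only the current label and fresh randomness, so the mechanism is PDI if all the $g_i$ are.

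Put $\bar D=\frac1m\sum_iD(g_i)=\mathbb E\|z(J)-X\|^2$. Since $I-K^N\le N(I-K)$,
$$\mathbb E\|z(J)-z(J^*)\|^2=2\langle z,(I-K^N)z\rangle\le2N\mathcal E(z)\le2N\bar D.$$
Using $k/(2\epsilon^2)\ge6$, we get
$$D(g)\le(2+4N)\bar D\le\Big(\frac6m+\frac k{2\epsilon^2}\Big)\sum_iD(g_i)\le\frac k{\epsilon^2}\sum_iD(g_i).$$

Now fix a loss with values in $[0,1]$ and a rule $h$. Let $\varphi_y(j)=\mathbb E[\ell(h(z(j)),y)]-\frac12$ and $\psi_y=K^N\varphi_y$. Put $\bar\psi_y=\mathbb E[\psi_y(J)|S]$. Against $g$, the rule $h$ has expected loss $\frac12+\mathbb E\bar\psi_Y$.

An adversary who sees $Z_i$ can run the $N$ steps from $J_i$ and then apply $h$. Thus $L_\ell(g_i)\le\frac12+\mathbb E\psi_Y(J_i)$. By the Cauchy–Schwarz inequality and (6),
$$\big|\mathbb E[\psi_Y(J_i)-\bar\psi_Y]\big|^2\le m\sum_y\mathcal E(\psi_y)=m\sum_y\langle\varphi_y,K^{2N}(I-K)\varphi_y\rangle\le\frac{mk}{8N}\le\epsilon^2.$$
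Here we used $|\varphi_y|\le\frac12$, and $s^{2N}(1-s)\le1/(2N)$ for $s\in[0,1]$. Taking the infimum over $h$ gives $L_\ell(g)\ge L_\ell(g_i)-\epsilon$.

**(b)** It suffices to take $k=3$, since a value of $Y$ can be split at random into several values. Let $v_1,v_2,v_3$ be unit vectors in the plane at mutual angles of $120^\circ$. Let $\Theta$ be uniform on the unit circle, and set
$$P(Y=y|\Theta)=\frac{1+\langle v_y,\Theta\rangle}3,\qquad X=(\Theta_1,\tau\Theta_2),\qquad\tau=32\epsilon\le1.$$
Then $\mathbb E[v_Y|\Theta]=\Theta/2$. Let $g_\pm$ release $(X_1\pm X_2,0)$. Both mechanisms are PDI and have distortion $\tau^2$.

Put $e_\pm=(\tau,\mp1)$. For actions $a\in\{-1,1\}$, define the losses $\ell_\pm(a,y)=\frac12-\frac a4\langle e_\pm,v_y\rangle\in[0,1]$. For any mechanism $g$ with output $Z$, writing $\nu=\mathbb E[v_Y|Z]$,
$$L_{\ell_\pm}(g)=\tfrac12-\tfrac14\mathbb E|\langle e_\pm,\nu\rangle|.$$
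The mechanism $g_\pm$ reveals only the projection of $\Theta$ onto $(1,\pm\tau)$, which is orthogonal to $e_\pm$. By reflection symmetry, $L_{\ell_\pm}(g_\pm)=\frac12$.

An $\epsilon$-merger $g$ therefore has $\mathbb E|\langle e_\pm,\nu\rangle|\le4\epsilon$ for both signs. Since $e_++e_-=(2\tau,0)$, this gives $\mathbb E|\nu_1|\le4\epsilon/\tau=\frac18$.

On the other hand, let $\tilde Z$ be the first coordinate of $Z$ clipped to $[-1,1]$. Then $|\tilde Z-X_1|\le\|Z-X\|$, so
$$\mathbb E|\nu_1|\ge\mathbb E[(v_Y)_1\tilde Z]\ge\mathbb E[(v_Y)_1X_1]-\sqrt{D(g)}=\tfrac14-\sqrt{D(g)}.$$
Hence $D(g)\ge\frac1{64}$. ∎
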